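# A Short Proof of the Stability of Partial-Diffusion LMS over Networks with Noisy Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the partial-diffusion least mean-square (PDLMS) algorithm, a node transmits only some entries of its estimate at each iteration. Vahidpour, Rastegarnia, Khalili, Bazzi and Sanei stated that, over noisy links, PDLMS converges in the mean when $0<\mu_k<2/\lambda_{\max}(R_{u,k})$ and is mean-square stable for sufficiently small step-sizes. We derive both statements from one estimate, obtained by applying Jensen's inequality to each entry separately. The regressors are i.i.d. in time with positive-definite covariance, and have finite fourth moments in the mean-square part. Entries are selected either by a cyclic schedule common to all nodes, or by uniform random draws that are shared or independent across nodes. The proof neglects no terms and gives an explicit step-size bound that does not depend on the topology.**

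***Index Terms*—Adaptive networks, Jensen's inequality, mean-square stability, noisy links, partial diffusion.**

## I. INTRODUCTION

We study a network whose nodes estimate a common vector by alternating local LMS updates with averaging among neighbors. Such diffusion strategies are surveyed in [2], and their behavior under link noise is analyzed in [3], [4]. To save communication, Arablouei *et al.* [5] proposed partial diffusion, in which only some entries of each estimate are sent. Vahidpour *et al.* [1], [6] extended it to two combination steps and noisy links. Their main result [1, Theorems 1 and 2] is that the extended algorithm is stable in the mean and in mean square.

The route taken in [1] is to derive a weighted variance relation, vectorize it, drop higher-order terms in the step-sizes, and read off a spectral radius. For full diffusion, the last step is justified by the block maximum norm [2]. That justification does not carry over directly, because partial diffusion averages different entries with different weights. The derivation also treats the selections as stationary and independent of the current error, which they need not be. Section IV gives the details.

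This paper offers a direct argument with the following features:

(i) A single lemma gives both theorems, for sequential and stochastic selection together. It uses only the convexity of $|x|^2$ and a geometric series.

(ii) The argument applies to the algorithm as it is run. No term is dropped, no Kronecker moment of the selection matrices is evaluated, and no earlier stability result is invoked.

(iii) Under the assumptions of Section III, "sufficiently small" becomes the explicit local condition (19).

Applying Jensen's inequality to the combination step is an idea of earlier work on full diffusion. Chen and Sayed [7] use it for fixed weights, and Zhao and Sayed [8] for random weights. The weight vector in our lemma is the standard subinvariant vector of Perron–Frobenius theory [9]. What we add is to merge adjacent combination steps, apply the inequality entry by entry, and observe that one weight vector serves all entries at all times.

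Section II describes the algorithm, and Section III contains the proofs. Section IV discusses the hypotheses and the earlier argument, and Section V concludes.

### A. Notation

We write $(\cdot)^*$ for conjugate transposition, $\otimes$ for the Kronecker product and $\mathbb 1$ for the all-ones vector. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $x=\operatorname{col}\{x_1,\dots,x_N\}$ with $x_k\in\mathbb C^M$, the $m$th entry of $x_k$ is $x_k(m)$. Inequalities are entrywise for vectors and in the semidefinite order for Hermitian matrices. A matrix is *stochastic* if it is nonnegative with unit row sums, and *stable* if its spectral radius is less than one. Regressors are row vectors.

## II. PARTIAL DIFFUSION WITH NOISY INFORMATION EXCHANGE

At time $i\ge0$, each node $k\in\{1,\dots,N\}$ observes a $1\times M$ regressor $u_{k,i}$ and a scalar

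$$d_{k,i}=u_{k,i}w^o+v_{k,i},\tag{1}$$

where $w^o$ is unknown and $v_{k,i}$ is measurement noise.

### A. Partial Diffusion with Noisy Links

Let $C_r=[c_{r,lk}]$, $r=1,2$, be combination matrices such that $C_r^T$ is stochastic. The entries that node $l$ sends at time $i$ are marked by the zero-one matrix $K_{l,i}=\operatorname{diag}\{\kappa_{l,i}(1),\dots,\kappa_{l,i}(M)\}$. A receiver fills in missing entries with its own. With step-sizes $\mu_k$ and link noises $v^{(w)}_{lk,i-1}$, $v^{(\psi)}_{lk,i}$, the algorithm [1, (23)–(25)] reads

$$
\begin{aligned}
\phi_{k,i-1}&=w_{k,i-1}+\sum_{l\ne k}c_{1,lk}K_{l,i-1}\big(w_{l,i-1}+v^{(w)}_{lk,i-1}-w_{k,i-1}\big),\\
\psi_{k,i}&=\phi_{k,i-1}+\mu_ku_{k,i}^*\big(d_{k,i}-u_{k,i}\phi_{k,i-1}\big),\\
w_{k,i}&=\psi_{k,i}+\sum_{l\ne k}c_{2,lk}K_{l,i}\big(\psi_{l,i}+v^{(\psi)}_{lk,i}-\psi_{k,i}\big).
\end{aligned}\tag{2}
$$

The initial values $w_{k,-1}$ are arbitrary fixed vectors. The cases $C_1=I$ and $C_2=I$ are called adapt-then-combine (ATC) and combine-then-adapt (CTA), respectively.

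### B. Entry Selection Methods

Partition $\{1,\dots,M\}$ into $B=\lceil M/L\rceil$ sets $\mathcal J_1,\dots,\mathcal J_B$ of size at most $L$. The two schemes of [1] are as follows.

- *Sequential:* at time $i$, every node sends the entries in $\mathcal J_{(i\bmod B)+1}$, as in [1, (30)].
- *Stochastic:* every node sends one of the $B$ sets, drawn uniformly and independently over time. The nodes may share one draw or draw independently.

Each entry is thus sent with frequency $\rho=1/B$. The case $L=0$, in which nothing is sent, is covered by taking $C_1=C_2=I$.

## III. PERFORMANCE ANALYSIS

**Assumptions.**

(i) The regressors are independent across nodes and i.i.d. over time, with $R_{u,k}=\mathbb E[u_{k,i}^*u_{k,i}]>0$.

(ii) The measurement and link noises are zero-mean and temporally white, with finite, time-invariant covariances.

(iii) The regressor process, the selection process and the individual noise processes are mutually independent.

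These are the statistical assumptions of [1], where whiteness of the regressors is used in the sense of (i).

Put $\tilde w_i=\operatorname{col}\{w^o-w_{k,i}\}$ and

$$\mathcal G_i=\operatorname{diag}\{I_M-\mu_ku_{k,i}^*u_{k,i}\},\qquad \bar{\mathcal G}=\mathbb E\,\mathcal G_i=\operatorname{diag}\{I_M-\mu_kR_{u,k}\}.$$

Call an $NM\times NM$ matrix $W$ an *averaging matrix* if there are stochastic $N\times N$ matrices $W^{(1)},\dots,W^{(M)}$ with

$$(Wx)_k(m)=\sum_l W^{(m)}_{kl}\,x_l(m).$$

Products of averaging matrices are averaging matrices, with $(XY)^{(m)}=X^{(m)}Y^{(m)}$. Jensen's inequality gives

$$|(Wx)_k(m)|^2\le\sum_lW^{(m)}_{kl}\,|x_l(m)|^2,\tag{3}$$

and summing over $k$ and $m$ shows that $\|W\|^2\le N$.

Apart from noise, the two combination steps in (2) apply averaging matrices $\mathcal A_{1,i-1}$ and $\mathcal A_{2,i}$. The $(k,l)$ entry of $\mathcal A_{r,i}^{(m)}$ is $c_{r,lk}\kappa_{l,i}(m)$ for $l\ne k$, and the diagonal entries complete the row sums to one. Subtracting (2) from $w^o$ and using (1) yields

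$$\tilde w_i=\mathcal B_i\tilde w_{i-1}-z_i,\qquad \mathcal B_i=\mathcal A_{2,i}\mathcal G_i\mathcal A_{1,i-1},\tag{4}$$

$$z_i=\mathcal A_{2,i}\Big(\mathcal G_iv^{(w)}_{i-1}+\operatorname{col}\{\mu_ku_{k,i}^*v_{k,i}\}\Big)+v^{(\psi)}_i.\tag{5}$$

Here the $k$th blocks of $v^{(w)}_{i-1}$ and $v^{(\psi)}_i$ are $\sum_{l\ne k}c_{1,lk}K_{l,i-1}v^{(w)}_{lk,i-1}$ and $\sum_{l\ne k}c_{2,lk}K_{l,i}v^{(\psi)}_{lk,i}$. With $\Phi_{i,t}=\mathcal B_i\cdots\mathcal B_{t+1}$ and $\Phi_{i,i}=I$, iteration gives

$$\tilde w_i=\Phi_{i,-1}\tilde w_{-1}-\sum_{t=0}^i\Phi_{i,t}z_t.\tag{6}$$

Given all regressors and selections, the $z_t$ are linear functions of disjoint sets of noise samples. They are therefore conditionally zero-mean and uncorrelated.

The two factors that use the selections of time $j$ stand next to each other in $\Phi_{i,t}$, as $\mathcal A_{1,j}\mathcal A_{2,j}$. The key property of both schemes is that there is one stochastic matrix $Q$ such that

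$$\mathbb E\,(\mathcal A_{1,j}\mathcal A_{2,j})^{(m)}\in\{I_N,Q\}\qquad\text{for all }j,m.\tag{7}$$

Indeed, in the sequential scheme, $(\mathcal A_{1,j}\mathcal A_{2,j})^{(m)}$ equals $C_1^TC_2^T$ if entry $m$ is sent and $I_N$ otherwise. In the stochastic scheme, it is a fixed function of $(\kappa_{1,j}(m),\dots,\kappa_{N,j}(m))$, whose law depends on neither $j$ nor $m$.

**Lemma 1.** *Let $(X_j,Y_j)$, $j\ge0$, be pairs of random averaging matrices, and let $H_j$, $j\ge1$, be random block diagonal matrices with $M\times M$ blocks. Suppose that the pairs and the $H_j$ are all mutually independent, and that*

$$\mathbb E\,(X_jY_j)^{(m)}\in\{I_N,Q\},\qquad \mathbb E[H_j^*H_j]\le\gamma I$$

*for all $j,m$ and one stochastic matrix $Q$. Then, for every $\theta>1$, the product $\Pi_n=(Y_nH_nX_{n-1})\cdots(Y_1H_1X_0)$ satisfies*

$$\mathbb E\|\Pi_n\|_F^2\le c\,(\theta\gamma)^n,\tag{8}$$

*where $c$ depends only on $N$, $M$ and $\theta$.*

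*Proof:* Define

$$p^T=\sum_{s\ge0}\theta^{-s}\,\mathbb 1^TQ^s,\qquad V(x)=\sum_kp_k\|x_k\|^2.$$

Then $1\le p_k\le P:=N\theta/(\theta-1)$. Moreover, $p^TQ=\theta(p^T-\mathbb 1^T)\le\theta p^T$, and trivially $p^TI_N\le\theta p^T$. Put $W_j=X_jY_j$. For fixed $x$, inequality (3) gives

$$\mathbb E\,V(W_jx)\le\sum_{m,l}\big(p^T\,\mathbb EW_j^{(m)}\big)_l\,|x_l(m)|^2\le\theta V(x).\tag{9}$$

Since $H_j$ is block diagonal,

$$\mathbb E\,V(H_jx)\le\gamma V(x).\tag{10}$$

For $n\ge1$, regroup the product as $\Pi_n=Y_n(H_nW_{n-1}H_{n-1}\cdots W_1H_1)X_0$. These factors are independent, so (9) and (10) apply to them one at a time. Using $\|x\|^2\le V(x)\le P\|x\|^2$ and $\|Y_n\|^2,\|X_0\|^2\le N$, we get

$$\mathbb E\|\Pi_nx\|^2\le N^2P\,(\theta\gamma)^n\|x\|^2.$$

Summing over the standard basis gives (8) with $c=N^3MP$. This constant also covers $\Pi_0=I$. ∎

When $\gamma<1$, we always choose $\theta$ with $\theta\gamma<1$.

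### A. Convergence in Mean

Let $\bar\Phi_i$ be $\Phi_{i,-1}$ with each $\mathcal G_j$ replaced by $\bar{\mathcal G}$. By independence, $\bar\Phi_i$ is the expectation of $\Phi_{i,-1}$ given the selections. The noise terms in (6) have zero mean, so

$$\mathbb E\,\tilde w_i=\mathbb E[\bar\Phi_i]\,\tilde w_{-1}.\tag{11}$$

**Theorem 1** (Convergence in Mean). *Under Assumptions (i)–(iii) and either selection scheme, suppose that*

$$0<\mu_k<\frac{2}{\lambda_{\max}(R_{u,k})}\qquad\text{for all }k.\tag{12}$$

*Then $\mathbb E\,w_{k,i}\to w^o$ geometrically at every node.*

*Proof:* By (12), $\gamma=\|\bar{\mathcal G}\|^2<1$. By (7), Lemma 1 applies with $(X_j,Y_j)=(\mathcal A_{1,j-1},\mathcal A_{2,j-1})$ and $H_j=\bar{\mathcal G}$. Hence (11) gives

$$\|\mathbb E\,\tilde w_i\|^2\le\mathbb E\|\bar\Phi_i\|_F^2\,\|\tilde w_{-1}\|^2\le c\,(\theta\gamma)^{i+1}\|\tilde w_{-1}\|^2.\qquad∎$$

### B. Mean-Square Stability

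Assume now that the regressors have finite fourth moments. This is already needed in [1] for the matrix $\mathcal F$ below to exist. Put $S_k=\mathbb E[\|u_{k,i}\|^2u_{k,i}^*u_{k,i}]$, so that

$$\mathbb E[\mathcal G_i^*\mathcal G_i]=\operatorname{diag}\{I_M-\mu_k(2R_{u,k}-\mu_kS_k)\}.\tag{13}$$

We call the algorithm *mean-square stable* if, for every initial value, the transient $\Phi_{i,-1}\tilde w_{-1}$ tends to zero in mean square and $\mathbb E\|\tilde w_i\|^2$ reaches a finite steady state. In the stochastic scheme, a steady state is a limit. In the sequential scheme, which is periodic, it is a limit along each residue class of $i$ modulo $B$. Section IV shows that a single limit need not exist in that case.

The terms of (6) are orthogonal in mean square, so

$$\mathbb E\|\tilde w_i\|^2=\mathbb E\|\Phi_{i,-1}\tilde w_{-1}\|^2+\sum_{n=0}^i\mathbb E\|\Phi_{i,i-n}z_{i-n}\|^2.\tag{14}$$

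Given the selections, $z_t$ is independent of $\Phi_{i,t}$, and by (5) its conditional second moment is at most a constant $\sigma^2$. The $n$th summand is therefore at most $\sigma^2\,\mathbb E\|\Phi_{i,i-n}\|_F^2$. By stationarity, this summand does not depend on $i$ in the stochastic scheme, and depends on $i$ only through $i\bmod B$ in the sequential scheme. Comparison with a geometric series shows that the algorithm is mean-square stable whenever

$$\mathbb E\|\Phi_{i,t}\|_F^2\le c\,\beta^{\,i-t}\quad\text{for all }i\ge t\ge-1\text{ and some }\beta<1.\tag{15}$$

The statement in [1] also involves a coefficient matrix and its small step-size approximation [1, (81), (89)]:

$$\mathcal F=\mathcal D_1\,\mathbb E[\mathcal G_i^T\otimes\mathcal G_i^*]\,\mathcal D_2,\qquad \hat{\mathcal F}=\mathcal D_1(\bar{\mathcal G}^T\otimes\bar{\mathcal G}^*)\mathcal D_2.\tag{16}$$

Here $\mathcal D_r=\mathbb E[\mathcal A_{r,i}^T\otimes\mathcal A_{r,i}^T]$. In the sequential scheme, this expectation is over a uniformly distributed phase $i\bmod B$.

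To interpret these matrices, let $X_j$, $Y_j$, $H_j$ be *fully independent* copies of $\mathcal A_{1,i}$, $\mathcal A_{2,i}$, $\mathcal G_i$, with the laws used in (16). Then

$$\mathbb E\,(X_jY_j)^{(m)}=\big((1-\rho)I+\rho C_1^T\big)\big((1-\rho)I+\rho C_2^T\big)\tag{17}$$

is one stochastic matrix for all $j$ and $m$, as Lemma 1 requires. The mixed-product rule gives $\mathcal F^n=\mathbb E[\Pi_n^T\otimes\Pi_n^*]$. The entries of this matrix are the numbers $\mathbb E[(\Pi_n)_{ab}\overline{(\Pi_n)_{a'b'}}]$. Each has modulus at most $\mathbb E\|\Pi_n\|_F^2$, and those with $(a,b)=(a',b')$ sum to $\mathbb E\|\Pi_n\|_F^2$. Hence

$$\mathcal F\text{ is stable}\iff\mathbb E\|\Pi_n\|_F^2\to0,\tag{18}$$

and the convergence is then geometric. The same holds for $\hat{\mathcal F}$, with $H_j=\bar{\mathcal G}$.

**Theorem 2** (Mean-Square Stability). *Let Assumptions (i)–(iii) hold, and let the regressors have finite fourth moments.*

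*(a) Under either selection scheme, suppose that*

$$0<\mu_k<\frac{2}{\lambda_{\max}(R_{u,k}^{-1}S_k)}\qquad\text{for all }k.\tag{19}$$

*Then algorithm (2) is mean-square stable, $\mathcal F$ is stable, and $\hat{\mathcal F}$ is stable. In particular, these three properties are equivalent for sufficiently small positive step-sizes.*

*(b) Under either scheme, $\hat{\mathcal F}$ is stable on the whole range (12).*

*(c) For ATC or CTA with stochastic selection and arbitrary step-sizes, the algorithm is mean-square stable if and only if $\mathcal F$ is stable.*

*Proof:* For (b), apply Lemma 1 to the independent copies with $H_j=\bar{\mathcal G}$ and $\gamma=\|\bar{\mathcal G}\|^2<1$, and use (18) for $\hat{\mathcal F}$.

For (a), condition (19) says that $\mu_k>0$ and $\mu_kS_k<2R_{u,k}$. By (13), $\mathbb E[\mathcal G_i^*\mathcal G_i]\le\gamma I$ for some $\gamma<1$. Lemma 1 with $(X_j,Y_j,H_j)=(\mathcal A_{1,t+j},\mathcal A_{2,t+j},\mathcal G_{t+j})$ gives (15), so the algorithm is mean-square stable. Applied to the independent copies, the lemma shows through (18) that $\mathcal F$ is stable. Finally,

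$$S_k-R_{u,k}^2=\mathbb E\,(u_{k,i}^*u_{k,i}-R_{u,k})^2\ge0.$$

Thus $\mu_kR_{u,k}^2<2R_{u,k}$, so (12) holds and $\hat{\mathcal F}$ is stable by (b).

For (c), one of the two combination factors is the identity, so $\Phi_{t+n,t}$ has the law of the product $\Pi_n$ in (18). If $\mathcal F$ is stable, (15) follows. Conversely, if the transient vanishes whenever $\tilde w_{-1}$ is a standard basis vector, then $\mathbb E\|\Pi_n\|_F^2\to0$, and $\mathcal F$ is stable. ∎

Parts (a) and (b) give [1, Theorem 2], whose hypothesis is that the step-sizes are sufficiently small. Part (c) is an addition. For real zero-mean Gaussian regressors, $S_k=2R_{u,k}^2+R_{u,k}\operatorname{tr}R_{u,k}$, and (19) becomes

$$0<\mu_k<\frac{2}{2\lambda_{\max}(R_{u,k})+\operatorname{tr}R_{u,k}}.$$

## IV. DETAILED DISCUSSION ON THE STABILITY CONDITIONS

Nothing in this section is needed for the proofs above.

*The earlier argument.* In [1], [6], stability of a product is inferred from the stability of $\bar{\mathcal G}$ and the stochasticity of the other factors. These properties alone do not suffice. The symmetric matrices

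$$G_1=\frac35\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad G_2=\frac35\begin{bmatrix}1&-1\\-1&-1\end{bmatrix}$$

have spectral radius $3\sqrt2/5<1$, yet $\begin{bmatrix}1&0\\1&0\end{bmatrix}G_1$ has the eigenvalue $6/5$.

The block maximum norm [2] does justify the inference when the stochastic factors have the form $Q\otimes I_M$, as in the mean recursion of [1]. The matrices $\mathcal D_r$ generally lack the analogous form, since the chance that two entries are sent together depends on whether they lie in the same set of the partition.

The recursions in [1] also take $\mathcal B_i$ to be independent of $\tilde w_{i-1}$, with a time-invariant law. However, $K_{l,i-1}$ enters both $\mathcal B_i$ and $\tilde w_{i-1}$ when both combination steps are active, and the sequential scheme is periodic in time. The regrouping behind (7) handles both points.

*The sequential schedule must be common to the nodes.* Take $N=M=2$, $L=1$, $C_1=I$, $c_{2,12}=c_{2,21}=1$ and $\mu_kR_{u,k}=I-G_k$, so that (12) holds. Let node $k$ send entry $k$ at even times and the other entry at odd times. Suppose both nodes start with error $(1,1)^T$. Both mean errors are then $\frac65(1,-1)^T$ after one iteration and $(\frac65)^2(1,1)^T$ after two, so they diverge. Each node sends each entry half of the time. Equal transmission frequencies therefore cannot replace (7) in Theorem 1.

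*Condition (12) does not imply mean-square stability.* For $N=M=1$, a real standard Gaussian regressor and $\mu_1=1$, condition (12) holds and $\hat{\mathcal F}=0$, but $\mathcal F=2$. For $N=M=1$, equation (13) and Theorem 2(c) show that (19) is necessary as well as sufficient.

*The sequential steady state can be periodic.* Take ATC with $N=2$, $B\ge2$, $c_{2,21}=0$, $c_{2,12}>0$ and step-sizes satisfying (19). Start both nodes at $w^o$. Let the only noise be on the link from node 1 to node 2, in the entries of $\mathcal J_1$. Then $\mathbb E\|\tilde w_i\|^2$ is at least a positive constant whenever $\mathcal J_1$ is sent. At every other time it is at most $\gamma<1$ times its previous value. It therefore has no single limit.

## V. CONCLUSION

Once adjacent combination steps are merged, each entry is averaged, in expectation, either by the identity or by one fixed stochastic matrix. A suitable weighted sum of squared errors then grows by a factor arbitrarily close to one under combination, and shrinks by a fixed factor under adaptation. Under the stated assumptions and step-size conditions, this proves both stability theorems of [1]. The closed-form approximations of the steady-state deviation in [1] are a separate question and are not treated here.
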